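\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{main}{Summary of the Main Result}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Dimension- and Noise-Independent Spectral Gaps\\ for Linear Inverse Problems with Non-Gaussian Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

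\begin{abstract}
The spectral gap of a posterior is usually deduced from that of the prior by a perturbation argument, and the resulting bound deteriorates as the data become informative. For Gaussian priors and linear forward maps it is classical that no deterioration takes place. We prove the same, up to a polylogarithmic factor, for every prior with independent log-concave coefficients, including uniform series priors and Besov priors. Given $N$ linear observations with arbitrary log-concave noise, the covariance and the Poincar\'e constant of the posterior exceed those of the prior by at most a factor $C\log^p(N/\delta)$, with probability $1-\delta$ over the data. The constants $C$ and $p$ are universal. They depend neither on the dimension, nor on the forward map, nor on the noise level, which may be zero. The logarithmic factor and the exceptional set of data are both unavoidable. As an application we show that the Reflection Random Walk Metropolis algorithm mixes from a warm start in $\sigma^{-2}$ steps at noise level $\sigma$, up to logarithms and uniformly in the dimension, whereas the independence sampler can need stretched exponentially many.
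\end{abstract}

\section{Introduction}

Many priors for Bayesian inverse problems are laws of random series $\bar a+\sum_j\gamma_jX_j\psi_j$ with independent coefficients $X_j$. The coefficients are normal for Gaussian priors, uniform on $[-1,1]$ for uniform series priors, and have density proportional to $\exp(-|x|^q/2)$, $q\ge1$, for Besov priors. All these laws are log-concave. If the forward map is linear and the series is truncated after $J$ terms, the data take the form
\begin{equation}\label{eq:model}
Y=AX+\eta\in\R^N,\qquad X=(X_1,\dots,X_J)\sim\mu_0 ,
\end{equation}
with noise $\eta$ independent of $X$. The posterior $\mu^Y$ is the conditional law of $X$ given $Y$. It is explored by Markov chain Monte Carlo (MCMC), and one would like the cost to be stable both when $J$ grows and when the data improve.

Dimension-independent spectral gaps were established for Gaussian priors by Hairer, Stuart and Vollmer \cite{HSV}. For non-Gaussian priors, Vollmer \cite{Vollmer} showed that a lazy Metropolis-Hastings chain inherits the gap of a prior-reversible proposal, up to a power of the ratio between the infimum and the supremum of the likelihood. He applied this to uniform series priors, for which he introduced the Reflection Random Walk Metropolis (RRWM) algorithm. Unbounded likelihood ratios were later treated in \cite{HJ,KR}. At noise level $\sigma$ the bound of \cite{Vollmer} is of order $\exp(-c/\sigma^2)$, and it is largest for the independence sampler (IS). That paper asks how sampling really behaves as $\sigma\to0$, and whether the RRWM algorithm can be proved to outperform the IS.

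Behind both questions lies a geometric one. Data make the posterior narrow in some directions, and this restricts the step size. Can they also create directions in which the posterior relaxes much more slowly than the prior?

For Gaussian priors and log-concave noise they cannot, by the Brascamp-Lieb inequality, and strong log-concavity leads to explicit bounds for Metropolis chains \cite{ALPW}. For other log-concave priors, the transference principles of Barthe and Milman \cite{BM} lose a factor $(1+\log\|d\mu^Y/d\mu_0\|_{L^2})^2$ in the Poincar\'e constant, or its square root if the prior satisfies a logarithmic Sobolev inequality. For $N$ accurate observations the logarithm is of order $N\log(1/\sigma)$. Barthe and Klartag \cite{BK}, prompted by a question of Gadat on sparse regression, obtained the factor $(\log J)^{(2-q)/q}$ for Besov priors with $1\le q\le2$ and \emph{even} likelihoods. In \eqref{eq:model} this corresponds to the single datum $Y=0$. They also observed that no such bound holds for the uniform prior. Cattiaux and Guillin \cite{CG} pointed out that regression requires likelihoods which are not even, and gave bounds that depend on the size of the perturbation. We answer the question for all log-concave product priors and typical data.

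\subsection{Outline}
The rest of this section summarises the result and its proof. Section \ref{sec:review} reviews log-concave measures and provides three lemmas. Section \ref{sec:main} states the main theorem and proves it with $\log J$ in place of $\log N$. Appendix \ref{sec:app} removes the dependence on $J$. In Section \ref{sec:mcmc} we apply the theorem to a Gibbs sampler and compare the RRWM algorithm with the IS.

\subsection{Spectral Gaps and a Summary of the Main Result}
The Poincar\'e constant $C_P(\nu)$ of a probability measure $\nu$ is the least number such that $\Var_\nu f\le C_P(\nu)\int|\nabla f|^2d\nu$ for all smooth $f$. Its reciprocal is the $L^2$-spectral gap of the Langevin diffusion for $\nu$. For the uniform prior this diffusion is reflected Brownian motion, the continuum version of the RRWM proposal. We write $\preceq$ for the order on symmetric matrices, $\|\cdot\|$ for the operator norm, and $c,C$ for positive universal constants.

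\begin{main}
Let the $X_j$ be independent and log-concave with variance one, let $\eta$ be log-concave, and let $A$ be any matrix. Then, with probability at least $1-\delta$,
\[
\|\Cov(X\mid Y)\|\le C_P(\mu^Y)\le C\log^p(N/\delta).
\]
\end{main}

The precise statement is Theorem \ref{thm:main}. Two examples with $\eta=0$ explain its form.
\begin{itemize}
\item \emph{Some data must be excluded.} Take the uniform prior with $J=N+1$ and $Y_k=X_{k+1}-X_k$. For $Y$ near $0$ the posterior is uniform on a segment close to the main diagonal of the cube. Its variance along this segment is of order $N$.
\item \emph{The exponent satisfies $p\ge2$.} Let $J=2N$, let the $X_j$ have density $\frac12e^{-|x|}$, and let $Y_k=X_{2k-1}+X_{2k}$. The posterior density of $X_{2k}$ is maximal on a whole interval of length $|Y_k|$, so its variance is at least $cY_k^2$. Moreover $\max_k|Y_k|\ge\frac12\log N$ with probability tending to one.
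\end{itemize}
The value of $p$ given by our proof is large, and we have not tried to optimise it.

\subsection{Uniform Series Priors and the Idea of the Proof}
For a fixed unit vector $\theta$, the law of total variance gives $\E\Var(\theta\cdot X\mid Y)\le1$. The difficulty is that the worst direction depends on $Y$. The uniform prior shows the obstacles most clearly, since its potential has no curvature inside the cube and its Fisher information is infinite. For this prior and $\eta=0$, the theorem says that a section of a cube of any dimension, parallel to a fixed subspace of codimension $N$ and passing through a uniformly random point, typically has Poincar\'e constant polylogarithmic in $N$.

The proof has three steps. First we blur each coefficient with Gaussian noise, whose size is chosen adaptively to be slightly smaller than the scale on which the posterior sees the boundary. Next we show, by a variant of Eldan's stochastic localisation \cite{Eldan}, that removing the blur changes the posterior covariance only by a constant factor. Finally we show that the curvature of the blurred prior is present in every direction of large variance. For this we apply a matrix concentration inequality twice, once conditionally on the true coefficients and once conditionally on the blurred ones. The two conditional means differ by the integrand of a Hardy inequality, which is positive up to curvature terms.

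\section{Review of Log-Concave Measures and Preliminary Lemmas}\label{sec:review}

\subsection{Known Results}
Log-concave measures may be supported on affine subspaces. The class is closed under products, linear images and weak limits. We use the following facts.

\begin{enumerate}
\item[(F1)] \cite[Section 5]{LV} If $Z$ is real and log-concave with density $f$ and standard deviation $s$, then $\sup f\le1/s$, $f(\E Z)\ge1/(8s)$, $\PP(|Z-\E Z|>ks)\le e^{1-k}$ and $\PP(f(Z)\le a\sup f)\le a$.
\item[(F2)] \cite{BGL} For $\nu=e^{-\Psi}$ with $\nabla^2\Psi\succ0$, the Brascamp-Lieb inequality states that $\Var_\nu f\le\E_\nu[\nabla f\cdot(\nabla^2\Psi)^{-1}\nabla f]$. If $\Psi-|x|^2/(2s)$ is convex, then $\Cov\nu\preceq sI$. On the real line, such a $\nu$ is the image of $\mathcal N(0,1)$ under an increasing $\sqrt s$-Lipschitz map (Caffarelli).
\item[(F3)] \cite{Klartag} A log-concave $\nu$ on $\R^J$ satisfies $C_P(\nu)\le\kappa\|\Cov\nu\|$ with $\kappa=C\log(2J)\ge1$.
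\item[(F4)] \cite[Theorem 1.1]{BKL}, see also \cite{BaKa}. In (F3), $\kappa$ can be replaced by a universal constant. This is the recently proved Kannan-Lov\'asz-Simonovits conjecture.
\end{enumerate}

Our covariance bound does not use (F4). That result serves only to pass from the covariance to the Poincar\'e constant without a factor $\log J$.

If two log-concave measures are at total variation distance at most $\frac12$, then (F1), applied to one-dimensional marginals, shows that their covariances agree up to a factor $400$. Now let $(X,Y)$ and $(X',Y')$ have log-concave posteriors and joint laws at total variation distance $\alpha$. The expected distance between the two posteriors at the datum $Y$ is at most $2\alpha$. Therefore, for all $b$,
\begin{equation}\label{eq:close}
\PP\big(\|\Cov(X\mid Y)\|>400b\big)\le\PP\big(\|\Cov(X'\mid Y')\|>b\big)+5\alpha .
\end{equation}

\subsection{Consequences of the Bochner Formula}
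Part (i) of the next lemma is the usual $L^2$ method, as in \cite{CFM,BK}.

\begin{lemma}\label{lem:bochner}
Let $\nu=e^{-\Psi}$ be a probability measure on $\R^J$ with mean $m$ and covariance $\Sigma$. Assume that $\Psi$ is smooth and $\nabla^2\Psi(x)\succeq D(x)=\diag(S_i'(x_i))$, where the $S_i$ are smooth, Lipschitz and nondecreasing. Expectations refer to $\nu$.
\begin{enumerate}
\item[(i)] For $f\in L^2(\nu)$ there is a vector field $U$ such that $\Cov(f,g)=\E[U\cdot\nabla g]$ for all smooth $g$ with $g,\nabla g\in L^2(\nu)$, and
\[
\E[U\cdot DU]\le\Var f,\qquad \E[U\cdot\Sigma^{-1}U]\le\kappa\Var f .
\]
\item[(ii)] Let $s_i>0$ satisfy $s_iS_i'\le1$. Put $a=\max_is_i\E S_i'$ and $z=\Sigma^{-1/2}(x-m)$. Then
\[
\sum_is_i\Cov(f,S_i)^2\le a\Var f\quad\text{for }f\in L^2(\nu),\qquad
\sum_is_i\Cov(zz^T,S_i)^2\preceq C\kappa\sqrt a\,I .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We prove the claim with $\nabla^2\Psi$ in place of $D$. It is then affinely invariant, so we may take $\Sigma=I$. Let $\mathcal L=\Delta-\nabla\Psi\cdot\nabla$. By \cite[Lemma 3]{CFM} there are $u_k\in C_c^\infty$ with $-\mathcal Lu_k\to f-\E f$ in $L^2(\nu)$. For $u\in C_c^\infty$, (F3) and the Bochner formula give
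\[
\E|\nabla u|^2\le\kappa\,\E(\mathcal Lu)^2,\qquad \E[\nabla u\cdot\nabla^2\Psi\nabla u]\le\E(\mathcal Lu)^2 .
\]
Hence $\nabla u_k$ has an $L^2$ limit $U$. It has the stated properties by integration by parts and Fatou's lemma.

(ii) By (i), $\Cov(f,S_i)^2=(\E S_i'U_i)^2\le\E S_i'\,\E[S_i'U_i^2]$. Summing gives the first bound. For the second, fix a unit vector $\theta$, take $f=\theta\cdot z$, and put $\widetilde U=\Sigma^{-1/2}U$. Applying (i) to $g=z_j(S_i-\E S_i)$ gives
\[
\Cov(fz_j,S_i)=\Cov(\widetilde U_j,S_i)+\E[z_jS_i'U_i].
\]
By the first bound, $\sum_{i,j}s_i\Cov(\widetilde U_j,S_i)^2\le a\E|\widetilde U|^2\le a\kappa$. Further,
\[
s_i\sum_j(\E[z_jS_i'U_i])^2\le\E[S_i'U_i^2]\sup_{|e|=1}\E[s_iS_i'(e\cdot z)^2]\le C\sqrt a\,\E[S_i'U_i^2],
\]
because $\E(s_iS_i')^2\le a$ and $\E(e\cdot z)^4\le C$. Summing over $i$ and using $a\le1$ yields $\sum_is_i|\Cov(zz^T,S_i)\theta|^2\le C\kappa\sqrt a$.
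\end{proof}

\subsection{Random Diagonal Matrices}
We call $\chi$ $w$-subgaussian if $\E e^{b\chi}\le e^{b^2w^2/2}$ for all real $b$. A sum of such variables, independent or not, is subgaussian with the sum of the parameters. The next lemma says that independent fluctuations average out simultaneously in all directions of large variance.

\begin{lemma}\label{lem:diag}
Let $\Sigma\succ0$ be a $J\times J$ matrix, and let $\chi_i$ be independent and $w_i$-subgaussian with $w_i\Sigma_{ii}\le K$. For $\gamma>0$ and $L\ge\log(2J)$, with probability at least $1-e^{-L}$,
\[
\diag(\chi_i)\preceq\gamma\diag(w_i)+\frac{4KL}{\gamma}\Sigma^{-1}.
\]
\end{lemma}

\begin{proof}
Let $M=\diag(w_i)+4KL\gamma^{-2}\Sigma^{-1}$ and $v_i=\sqrt{w_i}M^{-1/2}e_i$. Then $|v_i|^2\le\gamma^2/(4L)$ and $\sum_iv_iv_i^T\preceq I$. Indices with $w_i=0$ can be omitted. The rank-one matrices $Z_i=(\chi_i/w_i)v_iv_i^T$ satisfy $\log\E e^{bZ_i}\preceq\frac12b^2|v_i|^2v_iv_i^T$. Tropp's inequality \cite[Theorem 3.6]{Tropp} gives
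\[
\PP\Big(\lambda_{\max}\Big(\sum_iZ_i\Big)\ge\gamma\Big)\le e^{-b\gamma}\Tr\exp\Big(\sum_i\log\E e^{bZ_i}\Big)\le Je^{-b\gamma+b^2\gamma^2/(8L)} .
\]
Take $b=4L/\gamma$. Outside this event, $\diag(\chi_i)\preceq\gamma M$.
\end{proof}

\subsection{Blurring a Single Coefficient}

\begin{lemma}\label{lem:1d}
Let $X$ have density $e^{-V}$ on a bounded open interval $\mathcal I$, where $V$ is convex with oscillation at most $5L$ and $L\ge1$. Put $\ell(x)=\operatorname{dist}(x,\R\setminus\mathcal I)$. Let $B$ be an independent Brownian motion, and let $e^{-V_s}$ be the density of $X(s)=X+B(s)$.
\begin{enumerate}
\item[(a)] $sV_s'(X(s))=\E[B(s)\mid X(s)]$ and $sV_s''(X(s))=1-\Var(X\mid X(s))/s\in[0,1]$.
\item[(b)] If $\ell(x)\ge5L\sqrt s$, then $\sqrt s\,|V_s'(x)|+sV_s''(x)\le CL\sqrt s/\ell(x)$.
\item[(c)] If $s\le t$, then $\E[sV_s''(X(s))\mid X(t)]\le tV_t''(X(t))$.
\item[(d)] $\PP\big(\ell(X)\le\sqrt t\mid X(t)\big)\le C\big(tV_t''(X(t))\big)^{1/2}$.
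\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from differentiation under the integral and (F2).

(b) Let $R=\ell(x)/\sqrt s$ and $\alpha=5L/R\le1$. Given $X(s)=x$, the variable $(X-x)/\sqrt s$ has density proportional to $e^{-z^2/2-w(z)}$, where $w(z)=V(x+\sqrt sz)-V(x)$ and $V=\infty$ off $\mathcal I$. Convexity gives $w(z)\le\alpha|z|$ for $|z|<R$, and hence $w(z)\ge-\alpha|z|$ for all $z$. Thus
\[
|e^{-w(z)}-1|\le\alpha|z|e^{|z|}+1_{\{|z|\ge R\}}\le2\alpha|z|e^{|z|}.
\]
The normalising constant is bounded below, so the first two moments differ from the Gaussian ones by at most $C\alpha$. Now use (a).

(c) For $s<t$, differentiation gives $V_t''=\E[V_s'']-\Var(V_s')$, with moments taken over $X(s)$ given $X(t)$. The potential of this conditional law has second derivative $V_s''+1/(t-s)$. By the Brascamp-Lieb inequality and $V_s''\le1/s$,
\[
V_t''\ge\E\frac{V_s''}{1+(t-s)V_s''}\ge\frac st\,\E V_s''.
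\]

(d) By scaling, let $t=1$. By (F2), the conditional law of $X$ is that of $F(G)$ with $G\sim\mathcal N(0,1)$ and $0\le F'\le1$. The Gaussian Poincar\'e inequality and (a) give $V_1''\ge\E[1-F'(G)]$. Let $\pi>0$ be the conditional probability that $X\le\inf\mathcal I+1$, and define $g\le0$ by $\PP(G\le g)=\pi/2$. Then $F(g)-F(g-2)\le1$, so $\int_{g-2}^g(1-F')\ge1$. Hence
\[
V_1''\ge ce^{-(g-2)^2/2}\ge ce^{-g^2}\ge c\pi^2.
\]
The other endpoint is treated in the same way.
\end{proof}

\section{Spectral Gaps for the Posterior}\label{sec:main}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
There are universal constants $C$ and $p$ with the following property. Let $X\in\R^J$ have independent log-concave components, let $\eta\in\R^N$ be an independent, possibly degenerate, log-concave vector, let $A\in\R^{N\times J}$, and let $Y=AX+\eta$. For $0<\delta\le\frac12$ put $\Lambda_\delta=C\log^p(N/\delta)$. With probability at least $1-\delta$,
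\begin{equation}\label{eq:cov}
\Cov(X\mid Y)\preceq\Lambda_\delta\Cov X,
\end{equation}
and, for all smooth $f$,
\begin{equation}\label{eq:poincare}
\Var_{\mu^Y}f\le\Lambda_\delta\sum_{j=1}^J\Var(X_j)\int(\partial_jf)^2\,d\mu^Y .
\end{equation}
\end{theorem}

\begin{rem}
The theorem extends to $J=\infty$ and cylinder functions $f$, provided that the series $AX$ converges in $L^2$. Indeed, one applies it to the first $J$ coefficients and absorbs the others into the noise. The resulting events decrease in $J$. Also, the true coefficients may be drawn from any law bounded by $W\mu_0$, at the price of replacing $\Lambda_\delta$ by $\Lambda_{\delta/W}$.
\end{rem}

By rescaling the columns of $A$ we may assume that $\Var X_j=1$. We may also assume that $\eta$ has a smooth positive density $\varrho$. To see this, add an independent Brownian motion $W(a)$ to the data. As $a\downarrow0$, the posterior given $Y+W(a)$ converges to $\mu^Y$, together with its moments, by martingale convergence. This also shows that $\mu^Y$ is log-concave. Hence \eqref{eq:poincare} follows from \eqref{eq:cov} and (F4), after enlarging $C$.

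The core of the proof is the following bound. Appendix \ref{sec:app} deduces \eqref{eq:cov} from it.

\begin{proposition}\label{prop:core}
There are universal constants $L_0$ and $p$ such that, if $\Var X_j=1$ for all $j$ and $L\ge L_0+\log J$, then $\Sigma_Y=\Cov(X\mid Y)$ satisfies $\PP(\|\Sigma_Y\|>L^p)\le e^{-L/2}$.
\end{proposition}

The rest of this section proves the proposition. We take $L_0$ large without further comment, and note that $\kappa\le CL$. The letter $K$ denotes quantities of the form $CL^C$, which may change from line to line.

We first restrict each $X_i$ to the open interval $\mathcal I_i$ on which its density exceeds $e^{-5L}$ times its maximum. By (F1) this changes the joint law by at most $Je^{-5L}$, so by \eqref{eq:close} it suffices to treat the restricted model. Its coefficients satisfy the assumptions of Lemma \ref{lem:1d} and have densities at most $2$. Log-concavity and (F1) give $|\mathcal I_i|\le CL$.

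Let $B_1,\dots,B_J$ be Brownian motions, independent of each other and of $(X,\eta)$. We use the notation $\ell_i$, $X_i(s)$ and $V_{i,s}$ of Lemma \ref{lem:1d}, and set
\[
d_i=\ell_i(X_i),\qquad\eps=L^{-16}.
\]

\subsection{An Adaptively Blurred Posterior}
For $t\in(0,1]^J$ let $X(t)=(X_i(t_i))_i$ and $Y_t=AX(t)+\eta$. Define
\[
\F_t=\sigma\big(Y_t;\ B_i(s)-B_i(t_i),\ t_i\le s\le1,\ i\le J\big).
\]
These $\sigma$-fields increase when the components of $t$ decrease. The increments in this definition are independent of $(X(t),\eta)$. Hence the law of $X(t)$ given $\F_t$ has density proportional to
\begin{equation}\label{eq:blurred}
\exp\Big(-\sum_iV_{i,t_i}(x_i)\Big)\varrho(Y_t-Ax).
\end{equation}
Let $m(t)$ and $\Sigma_t$ be its mean and covariance, and put
\[
\sigma_i(t)=(\Sigma_t)_{ii}^{1/2},\qquad h_i(t)=\ell_i(m_i(t))+10L\sigma_i(t).
\]

Start at $t=(1,\dots,1)$. As long as some $i$ satisfies $t_i>e^{-20L}$ and $\sqrt{t_i}>\eps h_i(t)$, divide $t_i$ by $4$ for the smallest such $i$. This procedure ends after at most $CJL$ steps, at a vector $\tau$. The event that it is at $t$ after a given number of steps belongs to $\F_t$, and so does $\{\tau=t\}$. Formula \eqref{eq:blurred} therefore remains valid at every vector visited, and we may condition on $\F_\tau$ as though $\tau$ were deterministic. Write $\xi=X(\tau)$, $\sigma_i=\sigma_i(\tau)$ and $h_i=h_i(\tau)$.

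Let $\mathcal A$ be the event that, for all $i$,
\begin{itemize}
\item $|B_i(s)|\le L\sqrt s$ for all $s\in[e^{-200L},1]$;
\item $d_i\ge e^{-5L}$;
\item $|X_i(t_i)-m_i(t)|\le10L\sigma_i(t)$ at every vector $t$ visited.
\end{itemize}
The failure probabilities are at most $CJLe^{-L^2/4}$, $4Je^{-5L}$ and $CJ^2Le^{-10L}$, respectively. Thus $\PP(\mathcal A^c)\le e^{-3L}$.

We claim that on $\mathcal A$
\begin{equation}\label{eq:scales}
\eps d_i/3\le\sqrt{\tau_i}\le\eps h_i\qquad\text{for all }i.
\end{equation}
Indeed, $d_i\le h_i(t)+L\sqrt{t_i}$ at every vector visited. Just before the last division of $t_i$ we have $t_i=4\tau_i$ and $h_i(t)<2\sqrt{\tau_i}/\eps$, which gives the first inequality. If $t_i$ is never divided, that inequality follows from $d_i\le CL$. It implies $\tau_i>e^{-20L}$, and the second inequality then follows from the stopping rule.

Let $\mathcal B_0=\{\PP(\mathcal A^c\mid\F_\tau)\le e^{-L}\}$. On $\mathcal A$, the variable $\xi_i$ lies within $4\sqrt{\tau_i}/\eps$ of an endpoint of $\mathcal I_i$. Its conditional density is at most $1/\sigma_i$. Since the second inequality in \eqref{eq:scales} is $\F_\tau$-measurable, we obtain
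\begin{equation}\label{eq:B0}
\sigma_i\le32\sqrt{\tau_i}/\eps\quad\text{and}\quad\sqrt{\tau_i}\le\eps h_i\qquad\text{on }\mathcal B_0 .
\end{equation}

\subsection{Removing the Blur}
We control the covariance by traces of high powers, as is customary in stochastic localisation \cite{Eldan,Chen}. Here the process is driven by the nonlinear scores of the prior, and Lemma \ref{lem:bochner}(ii) takes the place of the usual third-moment estimate.

\begin{lemma}\label{lem:stable}
With probability at least $1-Ce^{-L}$, we have $e^{-4}\Sigma_\tau\preceq\Sigma_Y\preceq e^4\Sigma_\tau$.
\end{lemma}

\begin{proof}
For $u\ge0$ put $s_i=\tau_ie^{-u}$ and $\mathcal G_u=\F_{\tau e^{-u}}$. This filtration is generated by $\F_\tau$ and the processes $O_i(u)=X_i(s_i)-\xi_i$. Time reversal of $X_i(\cdot)$ gives
\[
dO_i=-s_iS_i\,du+\sqrt{s_i}\,dW_i,\qquad S_i=V'_{i,s_i}(\xi_i+O_i),
\]
with independent Brownian motions $W_i$ that are independent of $\xi$ and $\F_\tau$. A subscript $u$ will denote conditioning on $\mathcal G_u$. The filtering equation \cite[Theorem 8.1]{LSh} states that, for polynomials $f$,
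\[
d\,\E_uf(\xi)=-\sum_i\sqrt{s_i}\Cov_u(f(\xi),S_i)\,d\widehat W_i ,
\]
where $\widehat W$ is a $(\mathcal G_u)$-Brownian motion. By \eqref{eq:blurred}, Lemma \ref{lem:bochner} applies to the law of $\xi$ given $\mathcal G_u$, with
\[
a(u)=\max_i\E_u\big[s_iV''_{i,s_i}(X_i(s_i))\big].
\]
Since $\mathcal G_\infty$ is generated by $Y$ and the Brownian paths, martingale convergence gives $\Cov_u\xi\to\Sigma_Y$ as $u\to\infty$.

\emph{The covariance process.} Let $R=\Sigma_\tau^{-1/2}(\Cov_u\xi)\Sigma_\tau^{-1/2}$. By It\^o's formula,
\begin{align*}
dR&=R^{1/2}\Big(\sum_i\Delta_i\,d\widehat W_i-\Gamma\,du\Big)R^{1/2},\\
dR^{-1}&=R^{-1/2}\Big(-\sum_i\Delta_i\,d\widehat W_i+\Big(\Gamma+\sum_i\Delta_i^2\Big)du\Big)R^{-1/2}.
\end{align*}
Up to a common orthogonal conjugation, $\Delta_i=-\sqrt{s_i}\Cov_u(zz^T,S_i)$ and $\Gamma=\sum_is_i\Cov_u(z,S_i)\Cov_u(z,S_i)^T$, where $z$ is the standardised version of $\xi$. Lemma \ref{lem:bochner}(ii) gives $0\preceq\Gamma\preceq aI$ and $\sum_i\Delta_i^2\preceq C\kappa\sqrt a\,I$.

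Let $q=\lceil L\rceil$ and $H=\Tr R^q+\Tr R^{-q}$. For symmetric $\Delta$, positive definite $M$ and $j,k\ge0$ one has $\Tr(M^j\Delta M^k\Delta)\le\Tr(M^{j+k}\Delta^2)$. The drift of $H$ is therefore at most $Cq^2\kappa\sqrt a\,H$. So $H\exp(-CL^3\int_0^u\sqrt a)$ is a nonnegative supermartingale starting at $2J$. With probability at least $1-e^{-L}$,
\begin{equation}\label{eq:super}
H(u)\le2e^{2L}\exp\Big(CL^3\int_0^u\sqrt a\Big)\qquad\text{for all }u.
\end{equation}
Let $u^*$ be the first time at which $\|R\|$ or $\|R^{-1}\|$ reaches $e^4$. We bound $a$ up to this time.

\emph{Times $u\le100L$.} By Doob's inequality, the event $\mathcal B=\{\sup_u\PP_u(\mathcal A^c)\le e^{-L}\}\subset\mathcal B_0$ has probability at least $1-e^{-2L}$. We work on $\mathcal B$, with $u<u^*$ and $u\le100L$. Fix $i$ and put $r=\sqrt\eps\,h_i$. By \eqref{eq:B0}, $\sqrt{\tau_i}\le\sqrt\eps\,r$. On $\mathcal A$ we have $|X_i(s_i)-\xi_i|\le2L\sqrt{\tau_i}\le r/2$. If in addition $\ell_i(\xi_i)\ge r$, then Lemma \ref{lem:1d}(b) gives
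\[
s_iV''_{i,s_i}(X_i(s_i))\le CL\sqrt\eps .
\]
On $\mathcal A\cap\{\ell_i(\xi_i)<r\}$, the variable $\xi_i$ is within $r$ of an endpoint of $\mathcal I_i$. Moreover $h_i\le r+20L\sigma_i$ there, so this event can occur only if $h_i\le40L\sigma_i$. Before $u^*$ the conditional density of $\xi_i$ is at most $e^2/\sigma_i$. The conditional probability of the event is thus either zero or at most $4e^2r/\sigma_i\le CL\sqrt\eps$. Altogether,
\[
a(u)\le CL\sqrt\eps+e^{-L}\le CL^{-7}.
\]

\emph{Times $u>100L$.} For deterministic $s\le1$ we have $\PP(\ell_i(X_i(s))<s^{1/4})\le Cs^{1/4}$. Hence Lemma \ref{lem:1d}(a),(b) give $\E[sV_{i,s}''(X_i(s))]\le CLs^{1/4}$. Summing over $i$ and over the possible values $4^{-k}$ of $\tau_i$ yields $\E a(u)\le CJLe^{-u/4}$. By Markov's inequality, $\int_{100L}^\infty\sqrt a\le e^{-L}$ with probability at least $1-e^{-L}$.

On the intersection of these events, $CL^3\int_0^{u^*}\sqrt a\le CL^{1/2}\le L$. Then \eqref{eq:super} gives $H\le2e^{3L}<e^{4q}$ up to time $u^*$. By continuity $u^*=\infty$, and we let $u\to\infty$.
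\end{proof}

\subsection{Curvature in the Directions of Large Variance}
Let $T=\diag(\tau_i)$, and let $D=\diag(D_i)$ with $D_i=V''_{i,\tau_i}(\xi_i)$. Most entries of $D$ may be negligible. The next lemma shows that no direction of large posterior variance can avoid the remaining ones.

\begin{lemma}\label{lem:hardy}
With probability at least $1-Ce^{-L}$,
\begin{equation}\label{eq:star}
I\preceq T^{-1}\preceq K\big(D+\Sigma_\tau^{-1}\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the intersection of $\mathcal A$, $\mathcal B_0$ and the event of Lemma \ref{lem:stable}. Then $\PP(\mathcal E^c)\le Ce^{-L}$.

\emph{Step 1: test functions.} We fix a coordinate and omit its index. Write $\mathcal I=(\alpha,\beta)$ and
\[
b(x)=\frac12\Big(\frac1{\beta-x}-\frac1{x-\alpha}\Big),\qquad\text{so that}\qquad|b|\le\frac1{2\ell},\quad b'-\frac{b^2}2\ge\frac3{8\ell^2}.
\]
Let $M=e^{100}$. For $k\in\mathbb Z$ define
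\[
r_k=M^k,\qquad\sqrt{s_k}=\frac{\eps r_k}{3M^2},\qquad
\psi_k=\big(1-|\log_M(\ell/r_k)|\big)_+,\qquad g_k=\psi_k^2\,(b-V'_{s_k}).
\]
The function $\psi_k$ is supported where $r_k/M\le\ell\le Mr_k$, and $|\psi_k'|\le1/(100\ell)$. By Lemma \ref{lem:1d}(a),(b), the function $g_k$ is Lipschitz, with $|g_k|\le K/r_k$ and $|g_k'|\le K/r_k^2$. Writing $v=V'_{s_k}$, we have almost everywhere
\begin{equation}\label{eq:hardy}
\begin{aligned}
g_k'-g_kv&=\psi_k^2\Big(b'-v'+\tfrac12(b-v)^2+\tfrac12v^2-\tfrac12b^2\Big)+2\psi_k\psi_k'(b-v)\\
&\ge\frac{3\psi_k^2}{8\ell^2}-2(\psi_k')^2-V''_{s_k}.
\end{aligned}
\end{equation}
From now on, all functions with index $k$ or $s_k$ are evaluated at $X(s_k)$. We split the left side of \eqref{eq:hardy} as $\phi_k+\zeta_k$, where
\[
\phi_k=g_k'-g_k\frac{B(s_k)}{s_k},\qquad\zeta_k=g_k\Big(\frac{B(s_k)}{s_k}-V'_{s_k}\Big).
\]
Given $X$, the variable $\phi_k$ is centred, by Gaussian integration by parts. Given $X(s_k)$, the variable $\zeta_k$ is centred, by Lemma \ref{lem:1d}(a). Under these respective conditionings both are $(K/r_k^2)$-subgaussian. For $\phi_k$ this follows from the bounds on $g_k$ and $g_k'$, and for $\zeta_k$ from (F2).

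\emph{Step 2: conditioning on the true coefficients.} Define
\[
G=\{i:(\Sigma_Y)_{ii}^{1/2}\le250d_i/\eps\},\qquad
\mathcal K_i=\{k:M^{-2}d_i\le r_k\le M^2d_i\},\qquad
\Phi_i=1_{\{i\in G\}}\sum_{k\in\mathcal K_i}\phi_{i,k}.
\]
The sets $G$ and $\mathcal K_i$ and the matrix $\Sigma_Y$ are functions of $(X,\eta)$, and $|\mathcal K_i|\le5$. Given $(X,\eta)$, the $\Phi_i$ are therefore independent and $w_i$-subgaussian, where $w_i=K1_{\{i\in G\}}/d_i^2$. By the definition of $G$ we have $w_i(\Sigma_Y)_{ii}\le K$.

On $\mathcal E$ the following implications hold:
\begin{equation}\label{eq:G}
d_i\ge\sqrt{\tau_i}\quad\Longrightarrow\quad i\in G\quad\Longrightarrow\quad\sqrt{\tau_i}\le CLd_i .
\end{equation}
The first follows from \eqref{eq:B0} and $32e^2\le250$. For the second, $i\in G$ gives $\sigma_i\le Cd_i/\eps$, and we insert this into
\[
\sqrt{\tau_i}\le\eps h_i\le\eps\big(d_i+L\sqrt{\tau_i}+20L\sigma_i\big).
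\]
In particular $w_i\le K/\tau_i$ and $|\Phi_i|\le K/\tau_i$ on $\mathcal E$.

Let $\gamma\in(0,1)$ be deterministic, to be chosen in Step 4. None of the quantities $K$ in Steps 2 and 3 depends on it. By Lemma \ref{lem:diag}, on $\mathcal E$ and outside an event of probability $e^{-L}$,
\begin{equation}\label{eq:forward}
\diag(\Phi_i)\preceq\gamma KT^{-1}+\frac K\gamma\Sigma_\tau^{-1}.
\end{equation}

\emph{Step 3: conditioning on the blurred coefficients.} Let $\mathcal H=\F_\tau\vee\sigma(\xi)$. Given $\mathcal H$, the paths $(X_i(s))_{s\le\tau_i}$ are independent, and each has the law of $X_i(\cdot)$ conditioned on its endpoint $\xi_i$. This holds for deterministic $t$ by the Markov property, and it carries over to $\tau$ because $\{\tau=t\}\in\F_t$. Define
\[
\mathcal K_i'=\{k:M^{-2}\sqrt{\tau_i}\le r_k\le3M^2\sqrt{\tau_i}/\eps\}.
\]
This set has at most $L$ elements, and $\tau_i/K\le s_k\le\tau_i$ for each of them. On $\mathcal E$ we have $|\Phi_i|+\sum_{k\in\mathcal K_i'}|\zeta_{i,k}|\le K_1/\tau_i$ for some deterministic $K_1=CL^C$. Put
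\[
Z_i=\sum_{k\in\mathcal K_i'}\big(\zeta_{i,k}+V''_{i,s_k}\big)+\frac{K_1+1}{\tau_i}1_{\{d_i<\sqrt{\tau_i}\}}.
\]
By the Markov property, each $\zeta_{i,k}$ in this sum is centred and $(K/\tau_i)$-subgaussian given $\mathcal H$. The other terms are bounded by $K/\tau_i$. Hence $Z_i-\E[Z_i\mid\mathcal H]$ is conditionally $(K/\tau_i)$-subgaussian. By Lemma \ref{lem:1d}(c),(d),
\[
\E[Z_i\mid\mathcal H]\le KD_i+\frac K{\tau_i}(\tau_iD_i)^{1/2}\le\frac{\gamma K}{\tau_i}+\frac K\gamma D_i .
\]
On the $\mathcal H$-measurable event $\mathcal B_0$ we have $\sigma_i^2/\tau_i\le K$, so Lemma \ref{lem:diag} applies with $\Sigma_\tau$. On $\mathcal E$ and outside an event of probability $e^{-L}$, it gives
\begin{equation}\label{eq:backward}
\diag(Z_i)\preceq\gamma KT^{-1}+\frac K\gamma\big(D+\Sigma_\tau^{-1}\big).
\end{equation}

\emph{Step 4: a lower bound for the sum.} We claim that on $\mathcal E$
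\begin{equation}\label{eq:lower}
\Phi_i+Z_i\ge10^{-4}\eps^2/\tau_i\qquad\text{for all }i.
\end{equation}
If $d_i<\sqrt{\tau_i}$, this holds by the choice of $K_1$. Otherwise $i\in G$ by \eqref{eq:G}, and $\mathcal K_i\subset\mathcal K_i'$ by \eqref{eq:scales}. For $k\in\mathcal K_i'$ the event $\mathcal A$ gives
\[
|\ell_i(X_i(s_k))-d_i|\le L\sqrt{s_k}\le r_k/(2M^2).
\]
It follows that $\psi_k$, and hence $\zeta_{i,k}$, vanishes for $k\in\mathcal K_i'\setminus\mathcal K_i$. It also follows that $\ell_i(X_i(s_k))\in[d_i/2,2d_i]$ for $k\in\mathcal K_i$. Some $k\in\mathcal K_i$ has $|\log_M(d_i/r_k)|\le\frac12$, and for this index $\psi_k\ge\frac14$. Summing \eqref{eq:hardy} over $\mathcal K_i$ gives
\[
\Phi_i+Z_i\ge\Big(\frac3{512}-\frac{40}{10^4}\Big)\frac1{d_i^2}\ge\frac{10^{-3}}{d_i^2}.
\]
Together with \eqref{eq:scales}, this proves \eqref{eq:lower}.

Combining \eqref{eq:forward}, \eqref{eq:backward} and \eqref{eq:lower}, we obtain
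\[
10^{-4}\eps^2T^{-1}\preceq\gamma K_2T^{-1}+\frac{K_2}\gamma\big(D+\Sigma_\tau^{-1}\big)
\]
with $K_2=CL^C$ independent of $\gamma$. The choice $\gamma=10^{-4}\eps^2/(2K_2)$ proves \eqref{eq:star}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:core}}
By Lemma \ref{lem:hardy} and Markov's inequality, outside an event of probability $C\kappa e^{-L}$, the conditional probability given $\F_\tau$ that \eqref{eq:star} fails is at most $1/(4\kappa)$. We fix such a realisation of $\F_\tau$ and take expectations under the density \eqref{eq:blurred}. Let $\Omega$ be the set of values of $\xi$ for which \eqref{eq:star} holds.

Let $\lambda=\|\Sigma_\tau\|$, with unit eigenvector $\theta$, and let $U$ be the field of Lemma \ref{lem:bochner}(i) for $f(x)=\theta\cdot x$. Then $\lambda=\E[\theta\cdot U]$ and
\[
\E[|U|^21_\Omega]\le K(1+\kappa)\lambda,\qquad\E(\theta\cdot U)^2\le\lambda\,\E[U\cdot\Sigma_\tau^{-1}U]\le\kappa\lambda^2 .
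\]
The Cauchy-Schwarz inequality, applied on $\Omega$ and on its complement, gives $\lambda\le(K(1+\kappa)\lambda)^{1/2}+\lambda/2$. Thus $\lambda\le4K(1+\kappa)$. By Lemma \ref{lem:stable}, $\|\Sigma_Y\|\le K$ outside an event of probability $CLe^{-L}$. Undoing the restriction of the prior by \eqref{eq:close} completes the proof. \qed

\section{Application to MCMC Algorithms}\label{sec:mcmc}
In this section $\eta\sim\mathcal N(0,\sigma^2I)$ and $A\ne0$. An example is the recovery of a source $\sum_j\gamma_jX_j\psi_j$ in an elliptic equation from $N$ bounded linear functionals of the pressure. If $\sum_j\gamma_j^2\|\psi_j\|_{H^{-1}}^2<\infty$, then the norms of $A$ appearing below are bounded uniformly in $J$.

\subsection{A Tensorised Gibbs Sampler}
Let the $X_j$ have log-concave densities $\rho_j$ and variance one. Put $\beta=\|A\|^2/\sigma^2$ and $M=\beta I-A^TA/\sigma^2\succeq0$. The following auxiliary variable method is well known; see \cite{MCBP,MW}. From the state $x$, draw $Z\sim\mathcal N(Mx,M)$. Then draw the new coordinates independently, with densities proportional to
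\[
\rho_j(x_j)\exp\big(-\beta x_j^2/2+(Z+A^TY/\sigma^2)_j\,x_j\big).
\]
This is a two-block Gibbs sampler, so its kernel is positive and reversible for $\mu^Y$.

\begin{corollary}
With probability at least $1-\delta$, this sampler has an $L^2$-spectral gap of at least $\big(2+\Lambda_\delta\|A\|^2/\sigma^2\big)^{-1}$.
\end{corollary}

\begin{proof}
We compare with the proximal sampler \cite{CCSW}. Let $x\sim\mu^Y$ and $Z'=x+\beta^{-1/2}G$ with $G\sim\mathcal N(0,I)$. Since $M^2/\beta\preceq M$, we can realise $Z$ as $MZ'$ plus independent Gaussian noise. The Dirichlet form of the sampler therefore satisfies $\E\Var(f\mid Z)\ge\E\Var(f\mid Z')$.

The function $u(Z')=\E[f\mid Z']$ has gradient $\beta\Cov(f,x\mid Z')$. By (F2), $|\nabla u|^2\le\beta\Var(f\mid Z')$. The law of $Z'$ has Poincar\'e constant at most $\Lambda_\delta+1/\beta$. Hence
\[
\Var f=\E\Var(f\mid Z')+\Var u\le(2+\beta\Lambda_\delta)\E\Var(f\mid Z').\qedhere
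\]
\end{proof}

\subsection{Comparison of the RRWM and IS Algorithms}
Now let $\mu_0=\mathcal U(-1,1)^{\otimes J}$. The Gaussian version of the RRWM algorithm \cite{Vollmer} adds $\mathcal N(0,\epsilon^2I)$ noise to the current state and folds each coordinate back into $[-1,1]$ by reflection. The IS proposes a fresh draw from $\mu_0$. Both accept according to the likelihood ratio. A lazy chain stays put with probability $\frac12$.

\begin{theorem}\label{thm:compare}
Let $0<\delta\le\frac12$ and $W\ge2$. Put $S=\max(1,\|A\|_{\HS}/\sigma)$ and $\lambda=\log(NWS/\delta)$, and let $a_1\ge a_2\ge\cdots$ be the singular values of $A$. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] The lazy RRWM algorithm with step size $\epsilon=c/(S\lambda)$, started from any law bounded by $W\mu^Y$, is within total variation distance $\delta$ of $\mu^Y$ after $CS^2\lambda^{p+3}$ steps.
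\item[(ii)] There is an initial law bounded by $2\mu^Y$ from which the IS remains at total variation distance at least $\frac14$ from $\mu^Y$ after any number $n\le\frac\delta8\max_k\prod_{j\le k}\frac{a_j}{6\sigma}$ of steps.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $x'$ be the proposal from $X$, and put $b=\E[x'-X\mid X]$. The $b_j$ are independent and centred, with $|b_j|\le\epsilon$. Given $X$, the $x_j'$ are independent with variances at most $\epsilon^2$. The rejection probability $r(X,Y)$ is at most the mean absolute change of the log-likelihood. Thus
\[
r(X,Y)\le\frac{|Ab|^2+\epsilon^2\|A\|_{\HS}^2}{2\sigma^2}+\frac{|\eta\cdot Ab|+\epsilon|A^T\eta|}{\sigma^2}.
\]
For $v\ge1$, subgaussian tail bounds give, with probability at least $1-Ce^{-v}$,
\[
|Ab|\le C\epsilon\|A\|_{\HS}\sqrt v,\qquad|\eta\cdot Ab|\le C\sigma|Ab|\sqrt v,\qquad|A^T\eta|\le C\sigma\|A\|_{\HS}\sqrt v .
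\]
Take $v=C_1\lambda$, and let the constant $c$ in the step size be a small multiple of $1/C_1$. Then $r\le\frac18$ on this event. By Markov's inequality and Theorem \ref{thm:main}, with probability at least $1-\delta$ the measure $\mu=\mu^Y$ and the set $F=\{x:r(x,Y)>\frac18\}$ satisfy
\[
\mu(F)\le Ce^{-v}/\delta,\qquad C_P(\mu)\le C\lambda^p.
\]

We now follow the conductance argument of \cite{LS}. Let $P$ be the RRWM kernel, and let $s=\delta/(2W)<\mu(E)\le\frac12$. Define
\[
E_1=\{x\in E\setminus F:P(x,E^c)<\tfrac14\},\qquad E_2=\{x\in E^c\setminus F:P(x,E)<\tfrac14\},
\]
and let $E_3$ be the complement of $E_1\cup E_2$. For $x_1\in E_1$ and $x_2\in E_2$, the proposals are at total variation distance more than $\frac14$, so $|x_1-x_2|\ge\epsilon/2$. A log-concave measure has Cheeger constant at least $cC_P^{-1/2}$ \cite{Ledoux}. Therefore $\mu(E_3)\ge c\epsilon\lambda^{-p/2}\min(\mu(E_1),\mu(E_2))$. If this minimum is less than $\mu(E)/2$, then $\mu(E_3)\ge\mu(E)/2$. In both cases reversibility gives, for $C_1$ large enough,
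\[
\int_EP(x,E^c)\,d\mu\ge\frac{\mu(E_3)-\mu(F)}8\ge c\epsilon\lambda^{-p/2}\mu(E).
\]
By \cite[Corollary 1.5]{LS}, the distance of the lazy chain from $\mu$ after $n$ steps is then at most $Ws+W\exp(-c\epsilon^2\lambda^{-p}n)$. This proves (i).

(ii) Let $\alpha(Y)$ be the acceptance rate of the IS in equilibrium, and let $X'$ be an independent copy of $X$. Bounding a minimum by a geometric mean gives
\[
\E\alpha(Y)=\E\int\min\big(\varrho(y-AX),\varrho(y-AX')\big)\,dy\le\E\exp\Big(-\frac{|A(X-X')|^2}{8\sigma^2}\Big).
\]
Sections of the unit cube of codimension $k$ have volume at most $2^{k/2}$ \cite{Ball}. Hence the projection of $X$ onto the first $k$ right singular vectors has density at most $1$, and $\E\alpha(Y)\le\prod_{j\le k}(\sqrt{8\pi}\,\sigma/a_j)$ for each $k$. With probability at least $1-\delta$ we have $\alpha(Y)\le\E\alpha(Y)/\delta$. Start from $\mu^Y$ conditioned on a set of measure $\frac12$. The probability of any move during $n$ steps is at most $2n\alpha(Y)$. The distance from $\mu^Y$ is therefore at least $\frac12-2n\alpha(Y)$.
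\end{proof}

\begin{rem}
As $\sigma\to0$, the RRWM algorithm thus outperforms the IS whenever $A$ has rank at least three. If $a_j\ge cj^{-\alpha}$ for $j\le\sigma^{-1/\alpha}$, the IS needs at least $c'\delta\exp(c'\sigma^{-1/\alpha})$ steps. For linear forward maps this gives the comparison asked for in \cite{Vollmer}. For fixed $N$, a bound like (i) could also be derived from \cite{BM}. The role of Theorem \ref{thm:main} is to make the dependence on $N$ polylogarithmic.
\end{rem}

\section{Conclusion and Avenues of Further Research}
For typical data, linear observations increase the Poincar\'e constant of a log-concave product prior by at most a polylogarithmic factor. For the two samplers with upper bounds in Section \ref{sec:mcmc}, the cost of informative data is accordingly that of the smaller step size, up to logarithms.

Three questions remain. The first is whether $p=2$ is admissible in Theorem \ref{thm:main}, which would match the Laplace example. The second is to design a proposal for uniform series priors that takes long steps along the kernel of $A$, and so turns the noise-independent gap of the diffusion into a noise-independent cost. The third concerns nonlinear forward maps, such as the map from the diffusion coefficient to the pressure studied in \cite{Vollmer}. These are not covered here, because Lemma \ref{lem:bochner} needs a log-concave posterior.

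\appendix
\section{Proof of Theorem \ref{thm:main}}\label{sec:app}
It remains to deduce \eqref{eq:cov} from Proposition \ref{prop:core}. We use two further known results.
\begin{enumerate}
\item[(F5)] \cite{EK} A smooth isotropic log-concave density $f$ on $\R^N$ satisfies $\int|\nabla f|\le CN$. Hence, if $\zeta$ is log-concave with $\Cov\zeta\succeq I/3$, then $\zeta$ and $\zeta+v$ are at total variation distance at most $CN|v|$.
\item[(F6)] \cite[Proposition 3.1]{LNP} If a centred random vector $S$ and a random matrix $\Theta$ satisfy $\E[Sf(S)]=\E[\Theta\nabla f(S)]$ for all test functions $f$, then $S$ can be coupled to a standard Gaussian vector $G$ so that $\E|S-G|^2\le\E\|\Theta-I\|_{\HS}^2$.
\end{enumerate}

We may assume that $X$ and $\eta$ are centred, that $\Var X_j=1$ and, after an invertible linear transformation of the data, that $\Cov Y=I$. The columns $A_j$ then satisfy $\sum_jA_jA_j^T\preceq I$. Let $R=C_0N/\delta$ with $C_0$ large, and let $H=\{j:|A_j|>R^{-8}\}$. Then $|H|\le R^{17}$. We apply Proposition \ref{prop:core} to $X_H$, absorbing the other coefficients into the noise. This gives
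\[
\|\Cov(X_H\mid Y)\|\le C\log^pR\qquad\text{with probability at least }1-1/R.
\]

For independent random signs, $\E\|\sum_{j\notin H}\pm A_jA_j^T\|_{\HS}^2=\sum_{j\notin H}|A_j|^4\le\frac19$. The complement of $H$ can therefore be split into two blocks, on each of which $\sum A_jA_j^T\preceq\frac23I$. The norm of $\Cov(X\mid Y)$ is at most the sum of the norms of its three diagonal blocks. So the theorem follows from the next lemma, applied to each of the two blocks with the remaining coefficients absorbed into the noise.

\begin{lemma}
Let $Y=AX+\zeta$, with $X$ as above and $\zeta$ independent, centred and log-concave. Suppose that $\Cov Y=I$, that $\Cov\zeta\succeq I/3$, and that all columns of $A$ have norm at most $R^{-8}$. Then $\|\Cov(X\mid Y)\|\le C$ with probability at least $1-C/R$.
\end{lemma}

\begin{proof}
By (F5) and \eqref{eq:close}, we may add $R^{-3}G_0$ to the noise, where $G_0$ is an independent standard Gaussian vector. We keep the names $\zeta$ and $Y$, and note that the shift bound of (F5) still holds. The density of $\zeta$ now satisfies $\varrho\le R^{3N}$ and $\nabla\log\varrho(\zeta)=-R^3\E[G_0\mid\zeta]$. In particular $\E|\nabla\log\varrho(\zeta)|^4\le3R^{14}$.

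We have $\PP(|Y|>R)\le2/R$. Hence, outside an event of probability $3/R$, the density of $Y$ at the observed datum is at least $(2R)^{-N}/R$. With probability at least $1-C/R$ it follows that
\begin{equation}\label{eq:crude}
\frac{d\mu^Y}{d\mu_0}\le e^{CR^2},\qquad\big\|\nabla\log\varrho(Y-Ax)\big\|_{L^4(\mu^Y)}\le R^4 .
\end{equation}

\emph{Weakly observed directions.} Let $\omega_j(x)=\rho_j(x)^{-1}\int_x^\infty u\rho_j(u)\,du$ be the Stein kernel of the density $\rho_j$ of $X_j$, so that $\E[X_jf(X_j)]=\E[\omega_j(X_j)f'(X_j)]$. Then $\E\omega_j(X_j)=1$. Since log-concave laws have monotone hazard rates, (F1) gives $0\le\omega_j(x)\le C(1+|x|)$. Write $\Omega=\diag(\omega_j(x_j))$.

Assume \eqref{eq:crude}, and let $\theta$ be any unit vector with $|A\theta|\le R^{-4}$. Under the prior, each component of $A(\Omega-I)\theta$ is a linear combination of independent, centred, subexponential variables, whose coefficient vector has norm at most $R^{-8}$. By Bernstein's inequality its tail at $u$ is at most $C\exp(-cR^8u)$. By \eqref{eq:crude}, its $L^4(\mu^Y)$ norm is at most $CR^{-6}$. Therefore $\|A\Omega\theta\|_{L^4(\mu^Y)}\le2R^{-4}$.

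Stein's identity, applied to $(\theta\cdot x)\varrho(Y-Ax)$, gives
\[
v(\theta):=\E_{\mu^Y}(\theta\cdot x)^2=\E_{\mu^Y}[\theta\cdot\Omega\theta]-\E_{\mu^Y}\big[(\theta\cdot x)\,A\Omega\theta\cdot\nabla\log\varrho(Y-Ax)\big].
\]
By H\"older's inequality, $v(\theta)\le\sum_j\theta_j^2\E_{\mu^Y}\omega_j+2\sqrt{v(\theta)}$. The choice $\theta=e_j$ is admissible and gives $v(e_j)\le C(1+\sqrt{v(e_j)})$. Thus $v(e_j)\le C$ and $\E_{\mu^Y}\omega_j\le C$ for all $j$. It follows that $v(\theta)\le C$ for all admissible $\theta$ simultaneously.

\emph{The remaining directions.} Let the rows of $\Pi$ be the right singular vectors of $A$ with singular values greater than $R^{-4}$. There are at most $N$ of them, and the columns of $\Pi$ have norm at most $R^{-4}$. We apply (F6) to $S=\Pi X$ and $\Theta=\Pi\Omega\Pi^T$. This gives a standard Gaussian vector $G$ with
\[
\E|S-G|^2\le C\sum_j|\Pi e_j|^4\le CNR^{-8}.
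\]
Consequently $\E|AX-A\Pi^TG|\le C\sqrt NR^{-4}$. Using (F5) conditionally on $(X,G)$, we can construct a copy $\zeta'$ of $\zeta$, independent of $(X,G)$, such that $Y'=A\Pi^TG+\zeta'$ satisfies
\[
\PP\big(Y\ne Y'\text{ or }|S-G|>1\big)\le C/R .
\]
By (F2), $\Cov(G\mid Y')\preceq I$.

Let $\theta(y)$ be a measurable choice of a unit top eigenvector of $\Cov(S\mid Y=y)$, and put $m(y)=\theta(y)\cdot\E[G\mid Y'=y]$. Let $E$ be the set of $y$ for which $\PP(|\theta(y)\cdot S-m(y)|>4\mid Y=y)>\frac12$. By the coupling and Chebyshev's inequality,
\[
\tfrac12\PP(Y\in E)\le\PP\big(Y'\in E,\ |\theta(Y')\cdot G-m(Y')|>3\big)+\frac CR\le\tfrac19\PP(Y\in E)+\frac CR .
\]
So $\PP(Y\in E)\le C/R$. For $Y\notin E$, (F1) gives $\|\Cov(S\mid Y)\|\le256$.

Every vector is an orthogonal sum of a vector in the row space of $\Pi$ and a vector $\theta$ with $|A\theta|\le R^{-4}|\theta|$. The two bounds together prove the lemma.
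\end{proof}

\end{document}
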